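\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{One Stalled Step: A Single Proof of the\\
Proxy Convexity and Proxy PL Guarantees\\ for Gradient Descent}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent on a non-convex loss can make a second, proxy loss small
even when it fails to minimize the first. Frei and Gu proved three
guarantees of this kind, one under a proxy Polyak--{\L}ojasiewicz (PL)
inequality and two under proxy convexity, each by its own averaging argument
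over the trajectory. We derive all three, with the same step sizes, iteration
counts and constants, from one lemma whose proof is a single chain of
inequalities. The lemma locates the first step at which a non-negative
potential stalls, and makes no reference to the proxies. The proxy hypotheses
are then applied at that one iterate. As a by-product, proxy convexity and
the gradient bounds are needed only on a ball around the comparator. The
ingredients are classical, and the simplification comes from the order in
which they are used.
\end{abstract}

\section{Introduction}\label{sec:intro}
Many analyses of neural network training control a quantity other than the
loss being differentiated. Frei and Gu~\cite{FG21} identified two conditions
behind such analyses and proved a convergence theorem for each. In this note
we give one short proof of both theorems.

Let $f:\R^p\to\R$. Gradient descent (GD) with step size $\eta>0$, started at
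any $w_0\in\R^p$, is the iteration
\[ w_{t+1}=w_t-\eta d_t,\qquad d_t=\nabla f(w_t). \]
The two conditions of~\cite{FG21} compare the gradient with arbitrary
functions $g,h:\R^p\to\R$.

\begin{definition}[Proxy convexity]
The function $f$ is \emph{$(g,h)$-proxy convex} when
\begin{equation}\label{eq:pc}
g(w)-h(v)\le\ip{\nabla f(w)}{w-v}\qquad\text{for all }w,v\in\R^p.
\end{equation}
\end{definition}

\begin{definition}[Proxy PL inequality]
For $\xi\in\R$ and $\alpha,\mu>0$, the \emph{$(g,\xi,\alpha,\mu)$-proxy PL
inequality} is the condition
\begin{equation}\label{eq:pl}
\tfrac{\mu}{2}\bigl(g(w)-\xi\bigr)\le\norm{\nabla f(w)}^\alpha
\qquad\text{for all }w\in\R^p.
\end{equation}
\end{definition}

Both conditions are pointwise, and both theorems assert only that
\emph{some} iterate has a small value of $g$. We can therefore choose the
iterate first and look at $g$ afterwards. This note provides the following.
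\begin{enumerate}
\item A single lemma that chooses the iterate. Given a smooth potential
$\Phi\ge0$ and a tolerance $\delta>0$, say that a step \emph{stalls} if
$\Phi(w_t)-\Phi(w_{t+1})\le\eta\delta/2$. We take the first step that stalls.
\item The proxy PL theorem as the case $\Phi=f$, and both parts of the proxy
convexity theorem as the case $\Phi=\frac12\norm{\,\cdot-v}^2$. The iteration
counts of~\cite{FG21} are exactly the values of $2\Phi(w_0)/(\eta\delta)$ in
these cases.
\item A local form of the proxy convexity theorem, with the same proof.
\end{enumerate}
The proofs are all in Section~\ref{sec:proofs}. They use nothing beyond the
Cauchy--Schwarz inequality and the fundamental theorem of calculus.

\paragraph{Notation.}
Norms and inner products are Euclidean. The horizon $T$ is a positive integer,
and $t<T$ means $t\in\{0,\dots,T-1\}$. In~\cite{FG21} the horizon is set equal
to a real number $T_0$, whereas we allow every positive integer $T\ge T_0$.
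For $T_0>0$, the choice $T=\lceil T_0\rceil$ gives precisely the indices
$t<T_0$. For $T_0=0$, the choice $T=1$ gives the conclusion at $w_0$.

\section{The Stalled Step in Comparison to Other Proofs}\label{sec:compare}
Here we compare our argument with the closest earlier ones. Further sources
are credited in Section~\ref{sec:related}.

The simplest earlier proof of the two theorems that we know is the original
one~\cite[Section~5]{FG21}, which is already elementary. It carries the proxy
through an average over the trajectory and then extracts a bound on
$\min_{t<T}g(w_t)$. The averaged inequality has a different form under each
hypothesis, so this is done three times. The table records what is saved by
choosing the iterate first.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & \cite{FG21} & This note\\
\midrule
Separate one-step estimates & 2 & 1\\
Arguments over the whole trajectory & 3 & 1\\
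Averages involving the proxy & 3 & 0\\
Iterates at which a proxy hypothesis is used & $T$ & 1\\
Powers and roots of $g-\xi$ & yes & no\\
Estimate of $(1-\eta L_2)^{-1}$ & yes & no\\
\bottomrule
\end{tabular}
\end{center}

The last two rows also remove two sign checks that are implicit
in~\cite{FG21}. Raising~\eqref{eq:pl} to the power $2/\alpha$ requires
$g(w_t)\ge\xi$, so the opposite case has to be set aside first. Replacing
$h(v)/(1-\eta L_2)$ by $(1+2\eta L_2)h(v)$ requires $h(v)\ge0$, which has to
be deduced from the hypotheses. Both checks are easy, and neither arises in
our proof. On the other hand, the original argument also bounds the average of
$g(w_t)$ under proxy convexity. That bound is not part of the theorem, and we
do not prove it.

The idea that a non-negative potential cannot fall by a fixed amount
indefinitely is old. Its closest use is by Frei, Cao and
Gu~\cite[Section~3]{FCG20}, who follow Kakade et al.~\cite{KKKS11}. For a
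single neuron, they show by induction that $\norm{w_t-v}^2$ falls by a fixed
amount until an auxiliary loss is small, and they use this to keep the
iterates in a ball. Their stopping rule is expressed through the auxiliary
loss, so the target value is fixed in advance and the induction is repeated
for each set of assumptions. Our rule involves only the potential, which is
why one lemma serves for every hypothesis.

It is also classical to measure an iteration by a general smooth function
whose gradient need not be the update direction. This is the pseudogradient
viewpoint of Polyak and Tsypkin~\cite{PT73}, and Dieuleveut et
al.~\cite{DFMW23} give a modern non-asymptotic treatment. Those frameworks
assume a drift condition linking the direction to the potential.
Lemma~\ref{lem:stall} combines their smoothness estimate with the counting
idea above and assumes nothing about the directions. We claim no novelty for
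either ingredient. Our contribution is the reduction of both theorems, with
their exact constants, to this one statement.

\section{A Stalled Loss Implies the Proxy PL Guarantee}\label{sec:pl}
We state the first theorem and then explain why nothing is lost by ignoring
the proxy when choosing the iterate.

\subsection{Main Result}
The following is Theorem~3.1 of~\cite{FG21}, with the endpoint $\eta=1/L_2$
also allowed.

\begin{theorem}\label{thm:pl}
Let $f\ge0$ have an $L_2$-Lipschitz gradient and satisfy the
$(g,\xi,\alpha,\mu)$-proxy PL inequality. If $\eps>0$, $\eta L_2\le1$ and
$T\ge2\eta^{-1}(\mu\eps/2)^{-2/\alpha}f(w_0)$, then
\[ \min_{t<T}g(w_t)\le\xi+\eps. \]
\end{theorem}

\subsection{The Gradient Norm as the Extreme Proxy}
Every differentiable $f$ satisfies~\eqref{eq:pl} with equality for
$g=\xi+\frac2\mu\norm{\nabla f}^\alpha$, and every other admissible proxy lies
below this one. Theorem~\ref{thm:pl} is therefore equivalent to the classical
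bound $\min_{t<T}\norm{d_t}^2\le2f(w_0)/(\eta T)$; see
\cite[Section~1.2.3]{Nes04}. Citing that bound would amount to citing the
theorem, so our proof derives it.

\section{A Stalled Distance Implies the Proxy Convexity Guarantees}
\label{sec:pc}
We state the second theorem and its local form, and then illustrate the local
form on a single neuron.

\subsection{Main Result}
The following is Theorem~4.1 of~\cite{FG21}. Its proof uses no regularity of
$f$, so $\nabla f$ may be defined by any convention at points of
non-differentiability.

\begin{theorem}\label{thm:pc}
Let $f$ be $(g,h)$-proxy convex. Fix $v\in\R^p$, $\eps>0$ and
$T\ge\eta^{-1}\eps^{-1}\norm{w_0-v}^2$.

(a) If $L_1>0$, $\norm{\nabla f(w)}\le L_1$ for all $w$, and
$\eta\le\eps/L_1^2$, then
\[ \min_{t<T}g(w_t)\le h(v)+\eps. \]

(b) If $L_2>0$, $\norm{\nabla f(w)}^2\le2L_2\,g(w)$ for all $w$, and
$\eta\le1/(2L_2)$, then
\[ \min_{t<T}g(w_t)\le(1+2\eta L_2)h(v)+\eps. \]
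\end{theorem}

\begin{corollary}\label{cor:local}
Let $B=\{w:\norm{w-v}\le\norm{w_0-v}\}$. Theorem~\ref{thm:pc} remains true if
\eqref{eq:pc} and the gradient bound are assumed only for $w\in B$ and for the
given $v$. Moreover, the stated bound holds at an iterate lying in $B$.
\end{corollary}

\subsection{Local Proxy Convexity for a Single ReLU Neuron}
Let $\sigma(z)=\max(0,z)$ with $\sigma'(0)\in[0,1]$, let $\norm{x_i}\le1$ and
$y_i\in\R$, and let
\[ f(w)=\frac1{2n}\sum_{i=1}^n\bigl(\sigma(\ip{w}{x_i})-y_i\bigr)^2. \]
The gradient is in general unbounded on $\R^p$, so the local form is the one
that applies. The estimates below follow~\cite[Section~3.2]{FCG20}. Fix
$v\ne w_0$ and put $R=\norm{w_0-v}$, $\rho=\sqrt{2f(v)}$, $a_i=\ip{w}{x_i}$
and $b_i=\ip{v}{x_i}$. Then
\[ \nabla f(w)=\frac1n\sum_{i=1}^n\sigma'(a_i)\bigl(\sigma(a_i)-\sigma(b_i)\bigr)x_i
+\frac1n\sum_{i=1}^n\sigma'(a_i)\bigl(\sigma(b_i)-y_i\bigr)x_i. \]
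For $w\in B$ the first term has norm at most $R$, and by Cauchy--Schwarz the
second has norm at most $\rho$. Define
$g(w)=\frac1n\sum_i\sigma'(a_i)(\sigma(a_i)-\sigma(b_i))^2$. Since
$(\sigma(a)-\sigma(b))(a-b)\ge(\sigma(a)-\sigma(b))^2$, we have
\[ \ip{\nabla f(w)}{w-v}\ge g(w)-R\rho,\qquad
\norm{\nabla f(w)}\le R+\rho\qquad(w\in B). \]
If $\eta\le\eps/(R+\rho)^2$ and $T\ge R^2/(\eta\eps)$,
Corollary~\ref{cor:local} gives $t<T$ with $w_t\in B$ and
$g(w_t)\le R\sqrt{2f(v)}+\eps$. No separate induction is needed to confine the
iterates.

\section{Proof of the Main Results}\label{sec:proofs}
We prove the lemma first, then the proxy PL theorem, and then the proxy
convexity theorem.

\begin{lemma}[Stalled step]\label{lem:stall}
Let $\Phi:\R^p\to[0,\infty)$ have a $K$-Lipschitz gradient, let
$\eta,\delta>0$, and let $w_{t+1}=w_t-\eta d_t$ for arbitrary vectors $d_t$.
If $T\ge2\Phi(w_0)/(\eta\delta)$, then some $t<T$ satisfies
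\begin{equation}\label{eq:stall}
2\ip{\nabla\Phi(w_t)}{d_t}\le\eta K\norm{d_t}^2+\delta.
\end{equation}
\end{lemma}

\begin{proof}
The first $T$ steps cannot all lower $\Phi$ by more than $\eta\delta/2$,
because $\Phi(w_T)$ would then be negative. At the first step $t$ that does
not,
\[ \frac{\eta\delta}{2}\ \ge\ \Phi(w_t)-\Phi(w_{t+1})
\ =\ \int_0^\eta\ip{\nabla\Phi(w_t-sd_t)}{d_t}\,ds
\ \ge\ \eta\ip{\nabla\Phi(w_t)}{d_t}-\frac{\eta^2K}{2}\norm{d_t}^2, \]
where the last inequality uses Cauchy--Schwarz and
$\norm{\nabla\Phi(w_t-sd_t)-\nabla\Phi(w_t)}\le Ks\norm{d_t}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pl}]
Apply the lemma with $\Phi=f$, $K=L_2$ and $\delta=(\mu\eps/2)^{2/\alpha}$.
Since $\nabla\Phi(w_t)=d_t$ and $\eta L_2\le1$, inequality~\eqref{eq:stall}
gives $\norm{d_t}^2\le\delta$. By~\eqref{eq:pl},
\[ g(w_t)-\xi\le\tfrac2\mu\norm{d_t}^\alpha\le\tfrac2\mu\,\delta^{\alpha/2}=\eps.
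\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pc}]
Apply the lemma with $\Phi(w)=\frac12\norm{w-v}^2$, $K=1$ and $\delta=\eps$.
Since $\nabla\Phi(w_t)=w_t-v$, inequalities~\eqref{eq:pc}
and~\eqref{eq:stall} give
\begin{equation}\label{eq:key}
2g(w_t)\le2h(v)+\eta\norm{d_t}^2+\eps.
\end{equation}

(a) Insert $\eta\norm{d_t}^2\le\eta L_1^2\le\eps$ into~\eqref{eq:key}.

(b) With $c=2\eta L_2\in(0,1]$ we have
$0\le\eta\norm{d_t}^2\le c\,g(w_t)\le g(w_t)$, so~\eqref{eq:key} gives
$g(w_t)\le2h(v)+\eps$. Hence
$\eta\norm{d_t}^2\le c\,g(w_t)\le2c\,h(v)+\eps$. Inserting this
into~\eqref{eq:key} gives $g(w_t)\le(1+c)h(v)+\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
Every step before the one chosen in the lemma lowers $\Phi$, so $w_t\in B$.
The preceding proof uses~\eqref{eq:pc} and the gradient bound only at this
$w_t$ and the given $v$.
\end{proof}

\section{Additional Related Work}\label{sec:related}
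The PL inequality is named after Polyak~\cite{Pol63} and
{\L}ojasiewicz~\cite{Loj63}, and Karimi, Nutini and Schmidt~\cite{KNS16}
compare it with other conditions for linear convergence. The integral estimate
in Lemma~\ref{lem:stall} is the usual proof of the descent
lemma~\cite[Lemma~1.2.3]{Nes04}. Counting the steps that make a definite
amount of progress goes back at least to the analysis of the
perceptron~\cite{Nov62}. Working with $\ip{d_t}{w_t-v}$ in place of the loss is
the standard linearization of online learning~\cite{Zin03}.

Bansal and Gupta~\cite{BG19} organize many convergence proofs around
potentials built from function values and distances, the two quantities used
here. Riabinin, Khaled and Richt\'arik~\cite{RKR25} study a condition close to
proxy convexity, with a non-negative progress function and with comparators
that are global minimizers. Their main theorem bounds the best iterate through
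a weighted average of the progress function.

\section{Conclusion}
The proxy PL and proxy convexity guarantees of Frei and Gu are instances of
one inequality, which holds at the first step where a smooth non-negative
potential stalls. Using the loss as the potential gives the first theorem, and
using half the squared distance to the comparator gives the second. The step is
chosen without reference to the proxies, so the trajectory is analyzed once
and each guarantee follows from a calculation at a single point.

\end{document}
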